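# Metric trees of hubs with a uniform link capacity: a polylogarithmic approximation with overload 2 + ε and additional hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Tree of Hubs Location Problem on $n$ nodes when every link between hubs has the same capacity $U$. Costs are metric, while the demands and the discount factor are arbitrary. For each fixed $\varepsilon>0$ we give a deterministic polynomial algorithm whose solution loads every link by at most $(2+\varepsilon)U$. Its cost is $O(\log^3 n)$ times that of the best solution with $p$ hubs that respects the capacity, and it may open $O(p^2\log^3 n)$ hubs. For the capacitated metric communication spanning tree problem, in which every node is a hub, only the capacity is relaxed. Hub capacities can be added with a polylogarithmic overload if the number of hubs is free. Under the Small Set Expansion Hypothesis, no finite ratio is possible when both the loads and the number of hubs must stay within constant factors.

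*Keywords:* Hub location; Spanning trees; Capacities; Approximation algorithms

## 1. Introduction

Hub networks consolidate the traffic of many origins and destinations on a few links. A tree backbone takes consolidation to its limit, since each link carries all the traffic between the two sides of the network that it joins. Link capacities therefore strongly restrict which trees can be built.

Contreras et al. (2010) introduced the Tree of Hubs Location Problem (THLP), in which one locates $p$ hubs, joins them by a tree and allocates every other node to one hub. Lower bounds and exact methods were developed by Contreras et al. (2009) and Martins de Sá et al. (2013). These works assume unlimited capacities. Contreras et al. (2010) close by proposing the study of capacities on the hubs and on the links of the tree.

When all nodes are hubs, the THLP is the Optimum Communication Spanning Tree Problem of Hu (1974). In this case cost and load have been studied separately. The cost can be approximated within $O(\log n)$ in metrics (Fakcharoenphol et al., 2004) and in general graphs (Hajiaghayi, 2026). These algorithms do not control loads. They also compare with the cost of direct shipment, which can be smaller than the capacitated optimum by a factor $\Omega(n)$. The largest load is minimized by the tree of Gomory and Hu (1961), which ignores costs.

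Several other problems are related:

- Khuller et al. (1994) approximate the largest load in trees of bounded degree.
- When only prescribed links are available, recent algorithms approximate the largest load within polynomial factors (Atalig et al., 2026; Hershkowitz and Huang, 2026).
- The capacitated minimum spanning tree problem has constant approximations (Altinkemer and Gavish, 1988), but all its traffic has one destination.
- Quintarelli (2015) studies bottleneck variants of Hu's problem.

We know of no earlier algorithm that bounds both the routing cost and the loads of a tree for arbitrary demands.

In this paper we give such an algorithm for metric costs and a uniform capacity. Recursive graph partitioning normally loses logarithmic factors in the loads for two reasons: balanced cuts are only approximated, and boundaries accumulate along the recursion. We transfer the first loss from the capacity to the cost. We limit the second to $2+\varepsilon$ by spreading the unused capacity of each set over its nodes, so that a single constraint bounds both the loads and the depth of the recursion.

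Section 2 defines the problem and states the main result. Section 3 develops the partitioning procedure, and Section 4 uses it to build the tree. Section 5 explains why additional hubs are allowed. Conclusions and open questions follow in Section 6.

## 2. Description of the problem

Let $N$ be a set of $n\ge2$ nodes, with demands $W_{ij}\ge0$ and a discount factor $0\le\alpha\le1$. Self-demands $W_{ii}$ are allowed. The costs $c_{ij}=c(i,j)$ are *metric*: they are nonnegative and symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. All data are rational.

The *graph of flows* has an edge $ij$ of weight $w_{ij}=W_{ij}+W_{ji}$ for each pair of distinct nodes. We write $w(S,S')$ for the total weight between disjoint sets, and

$$\delta(S)=w(S,N\setminus S),\qquad t_i=\sum_{j\in N}(W_{ij}+W_{ji}).$$

Note that $\sum_{j\ne i}w_{ij}\le t_i$.

A *solution* consists of a set of hubs $H\subseteq N$, a tree $T$ on $H$, and an allocation $a:N\to H$ with $a(k)=k$ for $k\in H$. If $d_T$ denotes path length in $T$, its cost is

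$$\sum_{i}t_i\,c(i,a(i))+\alpha\sum_{ij}w_{ij}\,d_T(a(i),a(j)).$$

The *load* of a link of $T$ is $\delta(S)$, where $S$ is the set of nodes allocated to the hubs on one side of the link. Access arcs have no capacity.

Given $1\le p\le n$ and $U>0$, let OPT be the least cost of a solution with at most $p$ hubs and all loads at most $U$. A single hub is always feasible. Any guarantee against OPT also holds against the solutions with exactly $p$ hubs.

The capacity can change the optimum substantially. Take $\alpha=1$ and a node $r$ with a very large self-demand. Place $n-1$ other nodes together at distance 1 from $r$, with weight 1 between any two of them and weight 10 to $r$. Without capacities, two hubs give cost $O(n)$. With $U=n+8$ and $n\ge5$, a branch at $r$ contains at most three nodes even if loads of $3U$ are accepted. Almost all demands then pass through $r$, at cost $\Omega(n^2)$.

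**Theorem 1.** *For metric costs, a uniform link capacity $U$ and $0<\varepsilon\le1$, a deterministic polynomial algorithm finds a solution with*

1. *all loads at most $(2+\varepsilon)U$;*
2. *cost $O(\varepsilon^{-3}\log^3n)\cdot\mathrm{OPT}$;*
3. *$O(\varepsilon^{-3}p^2\log^3n)$ hubs.*

**Corollary 1.** *Suppose that the costs are metric and positive between distinct nodes, and that some spanning tree of $N$ has all loads at most $U$. One can find in polynomial time a spanning tree with loads at most $(2+\varepsilon)U$ whose communication cost $\sum w_{ij}d_T(i,j)$ is $O(\varepsilon^{-3}\log^3 n)$ times the minimum over spanning trees with loads at most $U$.*

Both statements are proved in Section 4.5.

## 3. Splitting a graph into sets of bounded boundary

In this section we consider an undirected graph on $P\cup\{r\}$, where $|P|\le n$, with edge weights $u\ge0$. For $S\subseteq P$, let $\partial S$ be the set of edges leaving $S$, including those that go to $r$. Fix $B>0$ and $0<\eta\le1$.

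### 3.1. Finding one set

We use the following form of the theorem of Räcke (2008). One can compute in polynomial time a list of trees, each containing $P\cup\{r\}$ among its nodes. Give each tree edge the weight of the cut that it induces in the graph. Then, for every $S\subseteq P$, some tree in the list has a set of edges of total weight at most $q\,u(\partial S)$ whose removal separates $S$ from the other graph nodes. Here $q=O(\log n)$.

Optimizing directly on these trees would exceed a bound on the boundary by the factor $q$. We use them only to find a group of nodes that lies almost entirely in the unknown set. A minimum cut computation then completes the group, in the manner of Hayrapetyan et al. (2005) and Andersen and Lang (2008).

**Proposition 1.** *Given $R\subseteq P$, one can compute in polynomial time a list of subsets of $P$ with the following property. For every $S^*\subseteq P$ with $u(\partial S^*)\le B$ and $k=|S^*\cap R|\ge1$, the list contains a set $S$ that meets $R$ and satisfies*

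$$u(\partial S)\le(1+\eta)B,\qquad \frac{u(\partial S)}{|S\cap R|}\le\frac{16qB}{\eta k}.$$

**Proof.** Try every $k$ and every tree. Put $\gamma=\eta/4$ and $\tau=qB/(\gamma k)$. Root the tree at $r$, and let $C_v$ be the set of graph nodes in the subtree of $v$.

Process the tree nodes $v\neq r$ from the leaves upwards. Let $X_v$ consist of the elements of $R\cap C_v$ not yet placed in a group. If $X_v\ne\emptyset$ and $\tau|X_v|\ge u(\partial C_v)$, declare $X_v$ a group with *head* $v$. The elements left at the end form a group with head $r$.

For each group $X_v$ with $v\ne r$, add two sets to the list. The first is $C_v$. The second is a minimizer over $S\subseteq P$ of

$$u(\partial S)+4B\,\frac{|X_v\setminus S|}{|X_v|}.\tag{1}$$

This is a minimum cut problem, with a new source joined to $X_v$ and with sink $r$.

Now fix $S^*$, the correct $k$, and a tree in which an edge set $F$ of weight at most $qB$ separates $S^*$ from the other graph nodes. Call an element of $R$ *lost* if its path to the head of its group meets $F$. Suppose that this path uses the edge from $v'$ to its parent. Then the element belongs to $X_{v'}$, which was not declared a group, so $\tau|X_{v'}|$ is less than the weight of that edge. Hence at most $qB/\tau=\gamma k$ elements are lost.

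The elements of a group that are not lost lie in one component of the tree minus $F$. They are therefore all inside $S^*$ or all outside it, and they are outside if the head is $r$. The groups whose non-lost elements lie in $S^*$ contain at least $(1-\gamma)k$ non-lost elements and at most $\gamma k$ lost ones. Thus one of them, say $X_v$ with $v\ne r$, satisfies

$$|X_v\setminus S^*|\le\gamma|X_v|.$$

If $u(\partial C_v)\le B$, take $S=C_v$, whose ratio is at most $\tau$. Otherwise $|X_v|>B/\tau$, and we take the minimizer $S$ of (1). The value of (1) at $S^*$ is at most $(1+\eta)B\le2B$. Therefore $u(\partial S)\le(1+\eta)B$, and $S$ contains at least half of $X_v$. Its ratio is at most $4B/|X_v|\le4\tau=16qB/(\eta k)$. □

### 3.2. Finding a partition

A *split* is a partition of $P$ into a possibly empty *centre* $P_0$ and a family of *parts*. It is a *$B$-split* if $u(\partial S)\le B$ for every part $S$. The centre is unrestricted. The *cut edges* are the edges with both ends in $P$ that leave some part.

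Let the nodes have prices $\pi_i\ge0$ and the edges have prices $\kappa_e\ge0$, with zero price on the edges at $r$. The *price* of a split is $\pi(P_0)$ plus the price of its cut edges. Put

$$\rho=128\,q\,(1+\ln n)/\eta^2=O(\eta^{-2}\log^2n).$$

The next proof follows the covering and uncrossing scheme of Svitkina and Tardos (2004); see also Bansal et al. (2014).

**Proposition 2.** *One can compute in polynomial time a $(1+\eta)^2B$-split whose price is at most $\rho$ times the least price of a $B$-split. At most one of its parts has $u(\partial S)\le B/2$.*

**Proof.** Let $R$, $S^*$ and $k$ be as in Proposition 1, and put $K=\kappa(\partial S^*)$. We first show how to list a set $S$ meeting $R$ with

$$u(\partial S)\le(1+\eta)^2B,\qquad\frac{\kappa(\partial S)}{|S\cap R|}\le\frac{64q}{\eta^2}\cdot\frac Kk.\tag{2}$$

If $K>0$, one of the numbers $\hat K=2^j\kappa_e$, with $0\le j\le\lceil2\log_2 n\rceil$, lies in $[K,2K]$. Apply Proposition 1 with weights $u+(\eta B/\hat K)\kappa$ and bound $(1+\eta)B$. This gives (2). If $K=0$, instead add $5B$ to the weight of every edge of positive price. The set obtained cuts no such edge.

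We now cover $P$ greedily. Let $R$ be the set of uncovered nodes. The options are a single node $i\in R$ at price $\pi_i$, or a listed set $S$ with $u(\partial S)\le(1+\eta)^2B$ at price $\kappa(\partial S)$. Choose the option of least price per newly covered node.

Let $\sigma^*$ be the least price of a $B$-split. Its centre nodes and parts cover $R$ at total price at most $2\sigma^*$, because an edge leaves at most two parts. By (2), the chosen option costs at most $128q\eta^{-2}\sigma^*/|R|$ per new node. The whole cover thus costs at most $\rho\sigma^*$.

If two chosen sets $S,S'$ intersect, we use

$$u(\partial(S\setminus S'))+u(\partial(S'\setminus S))\le u(\partial S)+u(\partial S').$$

We can therefore remove the intersection from one of them without increasing its boundary weight. This preserves their union, and the new boundary is contained in $\partial S\cup\partial S'$. Repeating makes the sets disjoint without creating cut edges. The nodes outside them were chosen singly, and they form the centre. Finally, merge two parts as long as both have boundary weight at most $B/2$. This does not increase the price. □

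## 4. Construction of the tree

From now on $\eta=\varepsilon/40$ and $L=1+12\varepsilon^{-1}\ln n$. Thus $\rho L=O(\varepsilon^{-3}\log^3n)$.

### 4.1. Virtual hubs

A *virtual tree* is a rooted tree whose leaves are the nodes of $N$. Each inner node is a *virtual hub* located at some node of $N$. Several virtual hubs may share a location. Edge lengths are given by $c$, and $d$ denotes distance in the tree. A link between virtual hubs has load $\delta(S)$, where $S$ is the set of leaves below it. The *extended cost* is

$$\sum_it_i\,d(i,\operatorname{parent}(i))+\alpha\sum_{ij}w_{ij}\,d(i,j).$$

We remove virtual hubs by the method of Gupta (2001). We give the argument because the loads and the undiscounted access costs must also be controlled.

**Proposition 3.** *A virtual tree can be converted in polynomial time into a solution whose cost is at most 13 times the extended cost. Neither the largest load nor the number of hubs increases.*

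**Proof.** For a virtual hub $s$, let $\ell(s)$ be the nearest leaf below it, with ties broken by index, and put $g(s)=d(s,\ell(s))$. Partition the virtual hubs into *blocks* from the root downwards. The block with top $s$ contains the virtual hubs in the subtree of $s$ at distance at most $g(s)/2$ from $s$. Its representative is $\ell(s)$.

Every virtual hub on the path from $s$ to $\ell(s)$ has that same nearest leaf. Hence the blocks with representative $v$ form a connected set containing the parent of $v$. Contract this set to a hub at $v$. The result is a solution, and the remaining links keep their loads.

A member $s'$ of the block with top $s$ is within $3g(s)/2$ of the representative, and $g(s')\ge g(s)/2$. It therefore moves by at most $3g(s')$. Each access distance is thus multiplied by at most 4.

Consider the path from a virtual hub $s'$ down to a leaf $i$. Let $s_0,s_1,\dots,s_m$ be the tops of the blocks that it meets. We have $g(s_0)\le2d(s',i)$. For $j\ge1$, the path covers a distance of at least $g(s_j)/2$ between $s_j$ and the next top or the leaf. Thus $\sum_jg(s_j)\le4d(s',i)$. Passing through the representatives adds at most $3\sum_jg(s_j)\le12d(s',i)$ to its length. Every route consists of two such paths. □

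### 4.2. The hierarchy of sets

The construction uses a number $Z>0$, and we put $\beta=Z/(pU)$. For $P\subseteq N$ define

$$A(P)=\sum_{ij\subseteq P}w_{ij}c_{ij},\qquad s(P)=(2+\varepsilon)U-\delta(P).$$

Each set $P$ in the recursion comes with a virtual hub $x$, its *port*, below which its nodes must be attached. To *expand* $P$ we take three steps.

**Step 1.** Take the graph of flows induced on $P$. Add a node $r$, joined to each $i\in P$ by an edge of weight

$$m_i=w(\{i\},N\setminus P)+s(P)/|P|.$$

Then $m(P)=(2+\varepsilon)U$, and the boundary weight of $S\subseteq P$ in this graph is

$$f_P(S)=\delta(S)+s(P)\,|S|/|P|.\tag{3}$$

For each $h\in N$, apply Proposition 2 with $B=(2+\varepsilon/2)U$ and prices

$$\pi_i=t_ic_{ih},\qquad\kappa_{ij}=w_{ij}\bigl(\alpha(c_{ih}+c_{jh})+\beta\bigr).$$

Keep the location $h$ and the split of least price. Denote this price by $\sigma(P)$ and the set of cut edges by $E_P$.

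**Step 2.** Let $\Delta=c(x,h)$. If $\Delta\le8A(P)/(\eta U)$, call the expansion *short* and put $Q=P$. Otherwise let $Q$ consist of the nodes of $P$ in a ball around $h$, with a radius in $[\Delta/8,\Delta/4]$ chosen so that

$$w(Q,P\setminus Q)\le8A(P)/\Delta\le\eta U.\tag{4}$$

Such a radius exists because a uniformly random one separates $i$ from $j$ with probability at most $8c_{ij}/\Delta$.

**Step 3.** If $Q\ne\emptyset$, create a virtual hub at $h$ as a child of $x$. Attach the centre nodes in $Q$ to it, and the other centre nodes to $x$. For each part $S$, the nonempty sets among $S\cap Q$ and $S\setminus Q$ are *children* of $P$. The port of $S\cap Q$ is the new virtual hub, and the port of $S\setminus Q$ is $x$.

We start with $P=N$, whose port is a root placed at the location chosen in Step 1. Expanding all descendants gives the *hierarchy*.

For the analysis, fix an optimal solution $(H^*,T^*,a^*)$. Let $l_{ij}\ge c_{ij}$ be the length of its route from $i$ to $j$, including the access arcs. Let $w^*(P)$ be the weight of the edges inside $P$ whose ends are allocated to different hubs. Each such edge uses a link, so $w^*(N)\le pU$. Define

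$$\Phi(P)=\sum_{i\in P}t_i\,c(i,a^*(i))+\alpha\sum_{ij\subseteq P}w_{ij}l_{ij}+\beta w^*(P).$$

We have $\alpha A(P)\le\Phi(P)$. The sum of $\Phi$ over any family of disjoint sets is at most

$$\Phi(N)\le2\,\mathrm{OPT}+Z.\tag{5}$$

**Proposition 4.** *The hierarchy has at most $L$ levels. Each of its sets satisfies $\delta(P)\le(2+3\varepsilon/4)U$ and $\sigma(P)\le\rho\,\Phi(P)$.*

**Proof.** We have $\delta(N)=0$. Suppose that $P$ satisfies the bound on $\delta$, so that $s(P)>0$. By Proposition 2 and (4), each child $S$ of $P$ has

$$f_P(S)\le(1+\eta)^2(2+\varepsilon/2)U+\eta U\le(2+3\varepsilon/4)U.$$

By (3), this proves the bound on $\delta(S)$. It also gives

$$s(S)\ge\frac{\varepsilon U}4+\frac{s(P)}{|P|}\,|S|.$$

Since $s(S)\le3U$, it follows that

$$\Bigl(1-\frac{\varepsilon}{12}\Bigr)\frac{s(S)}{|S|}\ge\frac{s(P)}{|P|}.$$

The ratio $s(P)/|P|$ starts at $(2+\varepsilon)U/n$ and never exceeds $(2+\varepsilon)U$. This bounds the number of levels.

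To bound the price, place the weight $m_i$ at the hub $a^*(i)$ for each $i\in P$. Some hub $h$ leaves at most half of the total weight in each component of $T^*-h$. Take as centre the nodes of $P$ allocated to $h$, and as parts the sets of nodes of $P$ allocated to the components. Each part $S$ has $w(S,P\setminus S)\le U$, because these demands use the link between its component and $h$. Hence

$$f_P(S)\le U+m(P)/2=B,$$

and we have a $B$-split.

Each cut edge $ij$ of this split has its ends at different hubs, and its route passes through $h$. Thus $c_{ih}+c_{jh}\le l_{ij}$. The split therefore has price at most $\Phi(P)$, and Proposition 2 applies. □

### 4.3. Closing a set

To limit the number of hubs we stop the recursion at suitable sets. We use three known deterministic polynomial algorithms.

- Weighted metric $p$-median has a constant approximation (Charikar et al., 2002).
- For uniform labeling, with nonnegative assignment costs and weights on separated pairs, one can find a labeling of cost at most twice the value of the linear relaxation (Kleinberg and Tardos, 2002).
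- Given a metric on at most $n$ points and weights on the pairs, one can find a dominating ultrametric whose weighted sum of distances is larger by a factor $O(\log n)$ (Fakcharoenphol et al., 2004).

The first algorithm gives a set $M$ of at most $p$ medians with $\sum_it_ic(i,M)=O(\mathrm{OPT})$. We may assume that distinct medians are at positive distance. For $P\subseteq N$, let $Y(P)$ be the value of the linear program

$$\begin{aligned}\min\ &\sum_{i\in P}\sum_{k\in M}t_ic_{ik}z_{ik}\\ \text{s.t. }&\sum_{k\in M}z_{ik}=1\quad\forall i\in P,\\&\sum_{ij\subseteq P}\frac{w_{ij}}2\sum_{k\in M}|z_{ik}-z_{jk}|\le\eta U,\qquad z\ge0.\end{aligned}\tag{6}$$

It is feasible, since all nodes can be assigned to one median.

**Proposition 5.** *A set $P$ can be attached below its port $x$ in polynomial time, using at most $2p$ new virtual hubs. If $b_i$ denotes the length of the access arc of $i$, then*

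- *(a) $\sum_{i\in P}t_ib_i\le4Y(P)$;*
- *(b) every new link has load at most $\delta(P)+4\eta U$;*
- *(c) $d(x,i)=O(c(i,x)+b_i)$ for all $i\in P$;*
- *(d) $\sum_{ij\subseteq P}w_{ij}d(i,j)=O(\log n)\,(A(P)+Y(P))$.*

**Proof.** Apply the labeling algorithm with assignment costs $t_ic_{ik}/Y(P)$ and separation weights $w_{ij}/(\eta U)$. If $Y(P)=0$, use assignment cost 5 where $t_ic_{ik}>0$, and 0 elsewhere. The relaxation has value at most 2. The labeling therefore satisfies (a) and separates edges of total weight at most $4\eta U$.

Attach each label class to a virtual hub at its median. However these hubs are joined to $x$, each new link has a union of classes below it. This gives (b).

We join the hubs by a tree that favours the port, as in the terminal embeddings of Elkin et al. (2017). A median at distance zero from $x$ is linked to it directly. Partition the other medians in use into rings

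$$\{v:2^{j+\theta}\le c(x,v)<2^{j+1+\theta}\},\qquad j\in\mathbb Z.$$

For $\theta$ uniform in $[0,1)$, two medians with $c(x,v)\le c(x,v')$ are separated with probability at most $2c_{vv'}/c(x,v')$. Give each pair of medians the weight between their classes. By trying the at most $p+1$ different partitions, we find one in which the weighted sum of $c(x,v')$ over separated pairs is at most twice the weighted sum of $c_{vv'}$ over all pairs.

In each ring compute the ultrametric cited above, truncate it at the diameter of the ring, and round it up to powers of two. Represent it by a rooted tree whose inner nodes have at least two children and whose labels at least halve from parent to child. Locate each inner node at a median below it, and link the root to $x$.

Distances within a ring are at most four times the rounded ultrametric, and every median $v$ has $d(x,v)=O(c(x,v))$. This gives (c). Together with the choice of $\theta$, it also shows that the weighted sum of distances between medians grows by a factor $O(\log n)$. The medians of $i$ and $j$ are at distance at most $b_i+c_{ij}+b_j$, so (d) follows from (a). □

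We say that a set treated in this way is *closed*.

### 4.4. Loads and cost

A *truncation* of the hierarchy is obtained by starting from $N$ and either closing each set reached, or expanding it and passing to its children. It defines a virtual tree. Its closed sets form a disjoint family $\mathcal C$.

**Proposition 6.** *The virtual tree of any truncation has loads at most $(2+\varepsilon)U$. If $Z\ge\mathrm{OPT}$, its extended cost is*

$$O\Bigl(\rho LZ+\log n\sum_{P\in\mathcal C}Y(P)\Bigr).$$

**Proof.** The link created when $P$ is expanded has exactly the nodes of $Q$ below it. Its load is at most $\delta(P)+\eta U$. The first claim follows from Propositions 4 and 5(b).

For an expanded set $P$ and $i\in P$, let $y=y(i,P)$ be the new virtual hub if $i\in Q$, and the port $x$ otherwise. In the latter case $c_{ih}>\Delta/8$. In both cases, therefore,

$$c(i,y)\le9c_{ih}.\tag{7}$$

Put $\Delta_P=\Delta$ if the expansion is short, and $\Delta_P=0$ otherwise. We claim that

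$$d(x,y)+2c(i,y)\le2c(i,x)+3\Delta_P.\tag{8}$$

For a short expansion this follows from the triangle inequality. For $i\notin Q$ it is immediate. In the remaining case $c(i,y)\le\Delta/4$ and $c(i,x)\ge3\Delta/4$, which proves (8).

Put $b_i=0$ for the nodes outside closed sets. Sum (8) over the expanded sets $P'\subsetneq P$ that contain $i$. The final portion of the path to $i$ is either an access arc or is bounded by Proposition 5(c). Using (7), we obtain

$$d(y(i,P),i)=O\Bigl(c_{ih}+b_i+\sum_{P'\subsetneq P,\ i\in P'}\Delta_{P'}\Bigr).\tag{9}$$

Consider an edge $ij$, and let $P$ be the last set of the truncation containing both ends. If $P$ is closed, the edge is accounted for by Proposition 5(d). Otherwise $y(i,P)$ and $y(j,P)$ are equal or adjacent, and (7) bounds their distance by $10(c_{ih}+c_{jh})$. By (9),

$$d(i,j)=O\Bigl(c_{ih}+c_{jh}+b_i+b_j+\sum_{P':\,|P'\cap\{i,j\}|=1}\Delta_{P'}\Bigr).\tag{10}$$

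Multiply (10) by $\alpha w_{ij}$ and sum over the edges. The terms $b_i$ contribute at most $4\sum_{\mathcal C}Y(P)$. Each expanded set $P'$ contributes to the last term at most

$$\alpha\,\delta(P')\Delta_{P'}\le24\,\alpha A(P')/\eta.$$

It remains to bound the terms $\alpha w_{ij}(c_{ih}+c_{jh})$. The edges whose last common set is a given expanded set $P$ are of three kinds.

- Edges in $E_P$ contribute at most their price.
- Edges with both ends in the centre contribute at most $\pi(P_0)$ in total.
- The other edges are separated by $Q$, so $c_{ih}+c_{jh}\le\Delta/2+c_{ij}$. By (4), they contribute at most $5\alpha A(P)$ in total.

The access cost of the centre of $P$ is at most $9\pi(P_0)$ by (7). The access cost of a closed set is bounded by Proposition 5(a). The extended cost is therefore

$$O\Bigl(\sum_{P\text{ expanded}}\bigl(\sigma(P)+\alpha A(P)/\eta\bigr)+\log n\sum_{P\in\mathcal C}\bigl(\alpha A(P)+Y(P)\bigr)\Bigr).\tag{11}$$

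The sets of one level are disjoint, and so are the closed sets. The result follows from (5) and Proposition 4. □

### 4.5. Overall solution algorithm

For a given $Z$, the algorithm proceeds as follows.

1. Compute the hierarchy and the value $Y(P)$ of each of its sets.
2. Among the truncations that reach at most $25\rho Lp$ sets, find one minimizing $\sum_{\mathcal C}Y(P)$.
3. Build its virtual tree and apply Proposition 3.

Step 2 is a dynamic program on the hierarchy, indexed by the number of sets reached. It is feasible because $N$ itself may be closed.

**Proof of Theorem 1.** For any $Z$, Propositions 3 and 6 give the bound on the loads. Each set reached creates at most $2p$ virtual hubs, so there are $O(\rho Lp^2)$ hubs.

Suppose that $Z\ge\mathrm{OPT}$. Call a set $P$ *quiet* if $w^*(P)\le\eta U$. Consider the truncation that closes quiet sets and expands the others. Since $w^*(N)\le pU$, it expands at most $Lp/\eta$ sets.

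The parts of the split of $P$ have total boundary weight at most $2w(E_P)+3U$. All but one have boundary weight greater than $B/2\ge U$. Thus $P$ has at most $8+4w(E_P)/U$ children. Moreover,

$$\beta\sum_Pw(E_P)\le\sum_P\sigma(P)\le3\rho LZ,$$

so $\sum_Pw(E_P)\le3\rho LpU$. The truncation therefore reaches at most

$$1+8Lp/\eta+12\rho Lp\le25\rho Lp$$

sets, and it is a candidate in Step 2.

For a quiet set, assigning each $i$ to the median nearest to $a^*(i)$ is feasible in (6). The distance from $i$ to this median is at most $2c(i,a^*(i))+c(i,M)$. Summing over the disjoint closed sets gives $\sum_{\mathcal C}Y(P)=O(\mathrm{OPT})$. By Propositions 3 and 6, the algorithm returns a solution of cost $O(\rho LZ)$.

Run it for the powers of two $Z$ up to twice the cost of a single-hub solution, and keep the cheapest result. Start at a value so small that the bound just proved is below the least positive cost a solution can have. There are polynomially many values because the data are rational. If $\mathrm{OPT}>0$, one of them lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. If $\mathrm{OPT}=0$, the first one yields cost zero. □

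**Proof of Corollary 1.** Take $\alpha=1$ and $p=n$, and give each node a self-demand $K$. The cost of a spanning tree is unchanged and is at most $n\max c_{ij}\sum w_{ij}$. A solution with a non-hub node costs at least $2K\min_{i\ne j}c_{ij}$. For a sufficiently large $K$ of polynomial encoding length, the solution of Theorem 1 must therefore be a spanning tree. □

### 4.6. Capacities on the hubs

The *throughput* of a hub is the total demand whose route visits it, including transit traffic.

**Proposition 7.** *Suppose that the costs are metric and that some solution has loads at most $U$ and throughputs at most $\Gamma>0$. One can find in polynomial time a solution with loads at most $(2+\varepsilon)U$ and throughputs $O(\varepsilon^{-3}\log^3n)\,\Gamma$. Its cost is $O(\varepsilon^{-4}\log^4n)$ times that of the cheapest solution respecting both capacities. The number of hubs is unrestricted.*

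**Proof.** A load never exceeds the throughput of an incident hub, so we may assume $U\le\Gamma$. Define $\Phi$ from the cheapest solution respecting both capacities, put $\beta=0$, and close no set.

The *traffic* of a split is $\sum_{i\in P_0}t_i+w(E_P)$. The split exhibited in the proof of Proposition 4 has traffic at most $3\Gamma$. In Step 1, add $t_iZ'/\Gamma$ to $\pi_i$ and $w_{ij}Z'/\Gamma$ to $\kappa_{ij}$. For $Z'\ge\Phi(P)$, we obtain a split with original price at most $4\rho Z'$ and traffic at most $4\rho\Gamma$. Try powers of two for $Z'$, as in Section 4.5, and keep the split of least original price among those meeting this traffic bound. Then $\sigma(P)\le8\rho\,\Phi(P)$.

Before expanding $P$, give it a private copy of its port, joined to the original by a link of length zero and load $\delta(P)$. A demand can visit this copy or the new virtual hub only if it leaves $P$, is counted in the traffic of the split, or is separated by $Q$. Every virtual hub thus has throughput $O(\rho\Gamma)$. The virtual tree has depth $O(L)$. By (11), its extended cost is $O(\rho L)$ times the optimum.

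Finally, contract each virtual hub $s$ into its nearest leaf $\ell(s)$, without forming blocks. Each real hub replaces a path of $O(L)$ virtual hubs, which bounds its throughput. Access distances at most double. A route contains $O(L)$ virtual hubs, and each moves by at most the length of that route. The cost therefore grows by a factor $O(L)$. □

## 5. Limits on the number of hubs

Call a polynomial algorithm *$(\lambda,\mu)$-relaxed*, where $\lambda,\mu\ge1$, if it returns a solution with loads at most $\lambda U$ and at most $\mu p$ hubs, and this solution has cost zero whenever $\mathrm{OPT}=0$. Any finite approximation ratio implies the last condition.

In both reductions below, $\alpha=0$ and the nodes occupy *sites*. The distance is 0 within a site and 1 between sites. All $t_i$ are positive, so a solution has cost zero exactly when each hub serves only nodes of its own site.

The *expansion* of a set $S$ in a $D$-regular graph is the number of edges leaving it divided by $D|S|$. We use the following consequence of the Small Set Expansion Hypothesis, obtained by specializing the Gaussian bound of Raghavendra et al. (2012). For every integer $g\ge2$ and $0<a<1/2$ there is $b>0$ such that, for all sufficiently small $\xi>0$, it is $\mathcal{NP}$-hard to distinguish these cases for a regular graph on $\nu$ vertices:

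- (i) the vertices can be partitioned into $g$ equal sets of expansion at most $2\xi$;
- (ii) every set with between $a\nu$ and $\nu/2$ vertices has expansion at least $b\sqrt\xi$.

**Proposition 8.** *Assume the Small Set Expansion Hypothesis and $\mathcal P\ne\mathcal{NP}$. Then no $(\lambda,\mu)$-relaxed algorithm exists for any constants $\lambda$ and $\mu$.*

**Proof.** Choose $g\ge6\lambda$, $a=1/(2\mu g)$, and a small rational $\xi$ with $6\lambda\mu\xi<b\sqrt\xi$. Place the vertices of the graph at one site, with weight 1 on each edge. Place a node $r$ at a second site, with weight $\xi D$ to every vertex. Put $p=g+1$ and $U=3\xi D\nu/g$.

In case (i), use one hub for each of the $g$ sets and link it to a hub at $r$. This solution is feasible and has cost zero.

Conversely, consider a solution of cost zero that satisfies the relaxed bounds. The hub at $r$ serves only $r$, and its branches partition the vertices into at most $2\mu g$ sets. Each set $S$ satisfies $\xi D|S|\le\lambda U$, and hence $|S|\le\nu/2$. The largest has at least $a\nu$ vertices, so its expansion is at most

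$$\frac{\lambda U}{Da\nu}=6\lambda\mu\xi.$$

This excludes case (ii). □

There is also evidence against a bound of $p$ times a polylogarithm. In the *edge partition problem* of Goldschmidt et al. (2003), the $m$ edges of a graph must be divided into groups of at most $k\le m$ edges. The objective is the sum, over the groups, of the number of vertices they touch. As far as we know, only polynomial approximation ratios are available (Goldschmidt et al., 2003; Amini et al., 2009).

**Proposition 9.** *A $(\lambda,\mu)$-relaxed algorithm gives a $4\lceil\lambda\rceil\mu$-approximation for the edge partition problem, where $\lambda$ and $\mu$ are evaluated on instances with $O(m^4)$ nodes.*

**Proof.** Try every value $o\in\{2,\dots,2m\}$ for the optimum. We may assume $\lambda\le m$, since otherwise groups of one edge suffice. Put $J=2km^2$.

Place a node $r$ at one site and an *item* for each edge $e$ at a second site. For each vertex $v$ and $1\le j\le J$, create a site $(v,j)$. It contains a *terminal* $(e,v,j)$ for every edge $e$ at $v$. Item $e$ has weight 1 to $r$ and to each of its terminals. Put $U=k$ and $p=\min\{n,(J+1)o\}$.

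An optimal edge partition gives a feasible solution of cost zero. Each group has an item hub linked to $r$. For each vertex $v$ it touches and each $j$, it has a terminal hub at $(v,j)$ linked to its item hub. There are at most $1+o/2+Jo\le(J+1)o$ hubs.

Now take the solution returned by the algorithm and root it at $r$. Its item hubs define groups of at most $\lambda k$ edges, because of the demands to $r$.

Call a demand between an item and a terminal *bad* if the hub of the item is not the nearest item hub above the hub of the terminal. A bad demand uses the link from some item hub to its parent. There are thus at most $m\lambda k\le J/2$ bad demands, and at least $J/2$ indices $j$ occur in none of them.

For each such index, every pair consisting of a group and a vertex it touches has its own terminal hub. The number of these pairs is therefore at most $2\mu p/J\le4\mu o$. Dividing each group into at most $\lceil\lambda\rceil$ groups of size at most $k$ completes the proof. □

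## 6. Conclusions and further research

For metric costs and a uniform link capacity, the routing cost of a tree of hubs can be approximated within $O(\log^3n)$ with an overload of $2+\varepsilon$ and $O(p^2\log^3n)$ hubs. For communication spanning trees, the overload is the only relaxation. The demand matrix is unrestricted.

Two gaps remain. First, we do not know whether any overload is necessary when the number of hubs is free. The factor 2 arises because each part inherits up to half of the boundary of its parent in addition to one new cut. Second, the results of Section 5 do not determine whether the quadratic dependence on $p$ is needed. Capacities that depend on the end hubs of a link are a further direction for research.

## References

Altinkemer, K., Gavish, B., 1988. Heuristics with constant error guarantees for the design of tree networks. Management Science 34, 331–341.

Amini, O., Pérennes, S., Sau, I., 2009. Hardness and approximation of traffic grooming. Theoretical Computer Science 410, 3751–3760.

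Andersen, R., Lang, K.J., 2008. An algorithm for improving graph partitions. In: Proceedings of SODA 2008.

Atalig, S., Chrobak, M., Kolman, P., Tiwary, H.R., 2026. Sublinear approximations for spanning tree congestion. arXiv:2611.06209.

Bansal, N., Feige, U., Krauthgamer, R., Makarychev, K., Nagarajan, V., Naor, J., Schwartz, R., 2014. Min-max graph partitioning and small set expansion. SIAM Journal on Computing 43, 872–904.

Charikar, M., Guha, S., Tardos, É., Shmoys, D.B., 2002. A constant-factor approximation algorithm for the k-median problem. Journal of Computer and System Sciences 65, 129–149.

Contreras, I., Fernández, E., Marín, A., 2009. Tight bounds from a path based formulation for the tree of hub location problem. Computers and Operations Research 36, 3117–3127.

Contreras, I., Fernández, E., Marín, A., 2010. The Tree of Hubs Location Problem. European Journal of Operational Research 202, 390–400.

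Elkin, M., Filtser, A., Neiman, O., 2017. Terminal embeddings. Theoretical Computer Science 697, 1–36.

Fakcharoenphol, J., Rao, S., Talwar, K., 2004. A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences 69, 485–497.

Goldschmidt, O., Hochbaum, D.S., Levin, A., Olinick, E.V., 2003. The SONET edge-partition problem. Networks 41, 13–23.

Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of SIAM 9, 551–570.

Gupta, A., 2001. Steiner points in tree metrics don't (really) help. In: Proceedings of SODA 2001.

Hajiaghayi, M., 2026. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189.

Hayrapetyan, A., Kempe, D., Pál, M., Svitkina, Z., 2005. Unbalanced graph cuts. In: Proceedings of ESA 2005.

Hershkowitz, D.E., Huang, R.Z., 2026. Flows in high degree places: Sublinear spanning tree congestion. arXiv:2611.12827.

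Hu, T.C., 1974. Optimum communication spanning trees. SIAM Journal on Computing 3, 188–195.

Khuller, S., Raghavachari, B., Young, N., 1994. Designing multi-commodity flow trees. Information Processing Letters 50, 49–55.

Kleinberg, J., Tardos, É., 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. Journal of the ACM 49, 616–639.

Martins de Sá, E., de Camargo, R.S., de Miranda, G., 2013. An improved Benders decomposition algorithm for the tree of hubs location problem. European Journal of Operational Research 226, 185–202.

Quintarelli, V., 2015. Bottleneck Optimum Communication Spanning Tree Problems. Master's thesis, Politecnico di Milano.

Räcke, H., 2008. Optimal hierarchical decompositions for congestion minimization in networks. In: Proceedings of STOC 2008.

Raghavendra, P., Steurer, D., Tulsiani, M., 2012. Reductions between expansion problems. In: Proceedings of CCC 2012.

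Svitkina, Z., Tardos, É., 2004. Min-max multiway cut. In: Proceedings of APPROX 2004.
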